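# A Short Existence Proof for Recursive Probability Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive probability model describes a Bayesian network in which a variable may have infinitely many ancestors. Pfeffer and Koller showed that some probability measure always agrees with such a description. We give a short, elementary proof of their theorem. It freezes all but finitely many variables, samples the rest in a convenient order, and takes a limit. The proof applies to every countable acyclic network with finite ranges and finite parent sets, so it also removes the normality assumption of the original argument.

## 1 Introduction

Relational probabilistic languages let a finite description stand for an infinite Bayesian network. When the description is recursive, as in a pedigree with no first generation, the network may offer no place to begin sampling. It is then unclear whether any distribution fits it.

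The main theorem of (Pfeffer & Koller 2000, Theorem 3.7) says that every knowledge base in their language has a model. Their argument, outlined there with details deferred to (Pfeffer 2000), exhausts the network by finite *self-contained* sets. A d-separation lemma shows that certain compact sets of marginals are nested. A compatible sequence is then selected from their intersections, extended to a measure, and shown to be a model. In richer languages the exhaustion exists only for *normal* knowledge bases, and they ask whether the theorem holds for the others.

Two later treatments draw on the theory of Gibbs measures (Georgii 1988). Singla and Domingos (2007) remark that existence follows by translation into Markov logic. This route cites Gibbs theory for the limit and needs separate treatment of zero probabilities. It also yields conditional distributions given all other variables, from which the directed constraints must still be derived. The closest work to ours is (Deveaux & Fernández 2010). They assemble single-site kernels into a consistent family indexed by "time boxes", their name for finite self-contained sets (Theorems 4.3 and 4.4). They then take a weak limit along an exhaustion by time boxes (Theorem 4.8).

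In this paper, we show that the finite approximations need not be self-contained and need not be related to one another at all. Truncate the network to an *arbitrary* finite set. Any one constraint inside that set can be read off by sampling the variables in an order suited to it. This observation replaces the d-separation lemma, the nested sets and the compatible selection of the original proof, as well as the consistent family of kernels in the later one.

The individual tools are standard. Freezing a boundary and taking a limit comes from the theory of Gibbs measures. The freedom to sample a finite network in any parents-first order is textbook material (Koller & Friedman 2009). Our nested intervals are a classical way to construct a finite-valued process. We prove what we need of each, assuming only the Bolzano–Weierstrass theorem and the uniform distribution on $[0,1)$.

## 2 Recursive Probability Models

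The semantics of a knowledge base (KB) depends only on the network it unrolls into, so we work with that network.

**Definition 2.1:** A *network* is a countable set of variables. Each variable $X$ has

- a finite non-empty range $Val[X]$;
- a finite set of parents $Pa[X]$;
- a conditional probability function $CPF_X$, giving a distribution on $Val[X]$ for each assignment to $Pa[X]$.

The graph with an edge from each parent to its child must have no directed cycle. A *world* $\omega$ assigns a value to every variable. ■

Infinite paths are allowed in both directions, and the CPFs may contain zeros.

A KB in Pfeffer and Koller's basic language has finitely many attributes. Its variables are the well-typed chains $I_T.A_1\ldots A_n$ that start at the top-level instance and end in a simple, finite-valued attribute. Such a variable takes its range and CPF from $A_n$. Its parents are the chains $I_T.A_1\ldots A_{n-1}.\sigma$, where $\sigma$ runs over the finitely many parents of $A_n$.

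A parent's chain is therefore at least as long as its child's, with equality only when both belong to the same object. A directed cycle would have to stay among the simple attributes of one object, which the language forbids. So every such KB gives a network.

**Example 2.2:** Take one class, with a complex attribute *Previous* and a simple attribute $S$ whose parent is *Previous*.$S$. The network is a Markov chain $\cdots\to S_2\to S_1\to S_0$ with no initial state. ■

## 3 Measure-Theoretic Semantics

A *basic event* specifies the values of finitely many variables. Our measures are defined on the σ-algebra generated by the basic events. It contains their countable unions, which are the events that Pfeffer and Koller consider.

**Definition 3.1:** A set of variables $\mathbf X$ is *self-contained* if every directed path that starts and ends in $\mathbf X$ stays in $\mathbf X$. The *roots* $\mathbf Y$ of $\mathbf X$ are the variables outside $\mathbf X$ that have a child in $\mathbf X$. For finite $\mathbf X$, put

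$$B_{\mathbf X}(\mathbf x\mid\mathbf y)=\prod_{X\in\mathbf X}CPF_X(x_X\mid \mathbf u_X),$$

where $x_X$ and $\mathbf u_X$ are the values that $(\mathbf x,\mathbf y)$ gives to $X$ and $Pa[X]$. ■

**Definition 3.2:** A *model* is a probability measure $\mu$ on worlds such that

$$\mu(\mathbf X=\mathbf x,\ \mathbf Y=\mathbf y)=B_{\mathbf X}(\mathbf x\mid\mathbf y)\,\mu(\mathbf Y=\mathbf y)\tag{1}$$

for every finite self-contained $\mathbf X$ with roots $\mathbf Y$, and all $\mathbf x,\mathbf y$. ■

This is Pfeffer and Koller's condition $\mu(\mathbf X\mid\mathbf Y)=B_{\mathbf X}(\mathbf X\mid\mathbf Y)$ with the denominator cleared.

**Theorem 3.3:** *Every countable acyclic network with finite ranges and finite parent sets has a model. In particular, every recursive probabilistic KB of Section 2 has a model.*

**Proof:** List the variables as $V_1,V_2,\ldots$ in any order, and fix a world $\omega_0$. Let $\mathbf F_n$ consist of the first $n$ variables, or all of them if there are fewer.

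*Step 1: Truncate.* Freeze the variables outside $\mathbf F_n$ at their values in $\omega_0$. Draw those in $\mathbf F_n$ one at a time from their CPFs, parents before children. Let $\mu_n$ be the law of the resulting world. Each $\omega$ that agrees with $\omega_0$ outside $\mathbf F_n$ has probability

$$\prod_{X\in\mathbf F_n}CPF_X\big(\omega(X)\mid\omega(Pa[X])\big),$$

so $\mu_n$ is the same for every parents-first order.

*Step 2: Reorder.* Let $\mathbf X\subseteq\mathbf F_n$ be self-contained with roots $\mathbf Y$, and let $\mathbf D$ consist of $\mathbf X$ and all its descendants. No root lies in $\mathbf D$, since otherwise a directed path would leave $\mathbf X$ and return through that root. Draw the variables in three blocks, going parents-first within each:

$$\mathbf F_n\setminus\mathbf D,\qquad\text{then }\mathbf X,\qquad\text{then the rest of }\mathbf F_n.$$

This is a parents-first order, because a variable outside $\mathbf D$ has no parent in $\mathbf D$, and a variable in $\mathbf X$ has all its parents in $\mathbf X\cup\mathbf Y$. Every root is either frozen or drawn in the first block. Given any outcome of that block with $\mathbf Y=\mathbf y$, the second block produces $\mathbf x$ with probability $B_{\mathbf X}(\mathbf x\mid\mathbf y)$. Hence $\mu_n$ satisfies (1) for $\mathbf X$.

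*Step 3: Take a limit.* There are countably many basic events. By Bolzano–Weierstrass and diagonalization, there is a subsequence along which $\mu_n(E)$ converges for every basic event $E$. Let $p(v_1,\ldots,v_k)$ be the limit for the event $[V_1=v_1,\ldots,V_k=v_k]$. Since ranges are finite,

$$\sum_v p(v)=1,\qquad \sum_v p(v_1,\ldots,v_k,v)=p(v_1,\ldots,v_k).$$

We can therefore cut $[0,1)$ into half-open intervals of lengths $p(v_1)$, cut each of these into half-open intervals of lengths $p(v_1,v_2)$, and so on. A uniform random point lies in exactly one interval at each stage, and so determines a world. The law $\mu$ of this world gives each event $[V_1=v_1,\ldots,V_k=v_k]$ its limiting probability. The same follows for every basic event, since it is a finite disjoint union of these.

Each instance of (1) is a linear equation between the probabilities of two basic events. By Step 2 it holds for $\mu_n$ for all large $n$, so it holds for $\mu$. ■

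Some compactness argument is to be expected, because the theorem contains König's lemma. Given an infinite, finitely branching rooted tree, let $S_k$ range over its nodes at depth $k$, and let $S_k$ be the predecessor of $S_{k+1}$ with certainty. Almost every world of a model is then an infinite branch.

## 4 Inference

The existence proof is complete. The same three steps also justify Pfeffer and Koller's anytime bounds.

Fix finite sets of query variables $\mathbf Q$ and evidence variables $\mathbf E$, with evidence $\mathbf e$. Suppose that $\mathbf X_1\subseteq\mathbf X_2\subseteq\cdots$ are finite self-contained sets that contain $\mathbf Q\cup\mathbf E$ and exhaust the network. In the basic language, bounding the chain length gives such sets.

For a distribution $\varphi$ on the roots $\mathbf Y_i$ of $\mathbf X_i$, write $\varphi\cdot B_{\mathbf X_i}=\sum_{\mathbf y}\varphi(\mathbf y)B_{\mathbf X_i}(\cdot\mid\mathbf y)$. Let $\Pi_i$ be the set of distributions $(\varphi\cdot B_{\mathbf X_i})(\mathbf Q\mid\mathbf e)$, over all $\varphi$ that give $\mathbf e$ positive probability. The *$i$-th bounds* for an assignment $\mathbf q$ are the infimum and supremum of $\pi(\mathbf q)$ over $\pi\in\Pi_i$. The *answer* of a model $\mu$ with $\mu(\mathbf e)>0$ is $\mu(\mathbf Q\mid\mathbf e)$.

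**Theorem 4.1:** *In this setting, the sets $\Pi_i$ decrease and each contains every answer. If every model has $\mu(\mathbf e)>0$, then $\bigcap_i\Pi_i$ is exactly the set of answers, and the bounds for $\mathbf q$ converge to the minimum and maximum of $\mu(\mathbf q\mid\mathbf e)$ over models.*

**Proof:** A measure that satisfies (1) for $\mathbf X_i$ has marginal $\varphi\cdot B_{\mathbf X_i}$ on $\mathbf X_i$, where $\varphi$ is its marginal on $\mathbf Y_i$. So $\Pi_i$ contains every answer.

Define $\nu_{j,\varphi}$ as in Step 1, with $\mathbf X_j$ in place of $\mathbf F_n$ and the frozen values of $\mathbf Y_j$ drawn from $\varphi$. Its marginal on $\mathbf X_j$ is $\varphi\cdot B_{\mathbf X_j}$. By Step 2 and the linearity of (1), it satisfies (1) for every self-contained subset of $\mathbf X_j$. Taking that subset to be $\mathbf X_i$ gives $\Pi_j\subseteq\Pi_i$ for $i\le j$.

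Now assume that every model has $\mu(\mathbf e)>0$. Each $\Pi_i$ is non-empty by Theorem 3.3. Choose any $\pi_i\in\Pi_i$, arising from $\varphi_i$. By Step 3, a subsequence of $\nu_{i,\varphi_i}$ converges on basic events to a model $\mu$. Since $\mu(\mathbf e)>0$, the corresponding $\pi_i$ converge to the answer of $\mu$. A constant sequence $\pi_i$ gives the claim about the intersection. Choosing $\pi_i(\mathbf q)$ within $1/i$ of the $i$-th lower or upper bound gives the claim about the bounds, which are monotone. ■

Theorem 4.2 of (Pfeffer & Koller 2000) asserts more: with no condition on the evidence, every distribution between the limiting bounds is an answer. This fails in two ways.

**Example 4.2:** In Example 2.2, let $S$ be a bit that copies its parent. Add a query attribute that is uniform on $\{1,2\}$ when $S=0$ and uniform on $\{3,4\}$ when $S=1$. Each value has bounds $[0,\frac12]$ at every order. The distribution $(\frac12,0,\frac12,0)$ respects these bounds, but every model makes the values 1 and 2 equally likely. ■

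**Example 4.3:** Let $S$ instead range over $\{a,b,c\}$, where $a$ and $c$ are absorbing and $b$ moves to $b$ or $c$ with equal probability. Query $S_0$, with an indicator attribute supplying the evidence $S_0\ne c$. Every model has $\mu(S_0=b)\le 2^{-k}$ for all $k$, so the only answer is that $S_0=a$ with certainty. Yet freezing the root at $b$ shows that the upper bound for $b$ is 1 at every order. ■

## 5 More Expressive Languages

Pfeffer and Koller extend their language with features such as inverse attributes and argument passing. Theorem 3.3 makes no reference to syntax, so it applies whenever the resulting KB unrolls into a network in the sense of Definition 2.1. Their argument also requires the KB to be *normal*, meaning that each finite set of variables lies in a finite self-contained set. The following is their example of a KB that is not.

**Example 5.1:** For each integer $k$, take variables $U_k,W_k$ and edges $U_k\to U_{k+1}$, $U_k\to W_k$ and $W_{k+1}\to W_k$. For every $k\ge0$ there is a path

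$$U_0\to\cdots\to U_k\to W_k\to\cdots\to W_0,$$

so no finite self-contained set contains both $U_0$ and $W_0$. ■

Our sets $\mathbf F_n$ are arbitrary, so such networks need no special treatment. Existence therefore holds without normality, under the semantics of Definition 3.2. A non-normal network may have few self-contained sets, so it is useful to know that the model we built also has the local Markov property.

**Corollary 5.2:** *Every network in the sense of Definition 2.1 has a model in which each variable $X$ has conditional distribution $CPF_X$ given any finite set $\mathbf Z\supseteq Pa[X]$ that contains neither $X$ nor a descendant of $X$.*

**Proof:** Run Step 2 with $\mathbf X=\{X\}$. The set $\mathbf Z$ is disjoint from $\mathbf D$, so its values are fixed before $X$ is drawn. Thus (1) holds for $\mu_n$ with $\mathbf Z$ in place of $\mathbf Y$ whenever $X\in\mathbf F_n$. Step 3 carries this equation to $\mu$. ■

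## 6 Conclusions and Future Work

The existence theorem rests on one finite fact: a self-contained set can be sampled as a single block, after its roots. Every truncation therefore satisfies the constraints that lie inside it, and every subsequential limit of exhausting truncations is a model. For countable acyclic networks with finite ranges and parent sets, nothing further is needed. The proof gives no rate of convergence and no criterion for uniqueness. It would be useful to derive both from the class structure of a KB.
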